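# Linear growth is not enough for large deviations of Gaussian neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $\varepsilon>0$ we construct an activation function with $|\sigma(x)-\mathrm{ReLU}(x)|\le\varepsilon|x|$ and $|\sigma'(x)|\le e^{\varepsilon x^2}$ for which a Gaussian network with two hidden layers satisfies no large deviation principle. We also prove that the principle holds for all linearly growing activations with $|\sigma'(x)|\le e^{o(x^2)}$. This extends the known Lipschitz case, and the example shows that the condition is sharp. Finally, we show that the principle can fail for a bounded activation with a single discontinuity.

## 1. Introduction and Results

### 1.1. Definition of the model

A wide neural network with random weights is close to a Gaussian process under very weak conditions on its activation function $\sigma$, see [Han23]. We ask which conditions are needed for its rare events to obey a large deviation principle (LDP).

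**Assumption 1.** The function $\sigma\colon\mathbb R\to\mathbb R$ is measurable, and $|\sigma(x)|\le C(1+|x|)$ for some $C$.

**Example.** This covers ReLU, $\sigma(x)=x_+$, and every other Lipschitz function. It also covers the growing cosine unit $x\cos x$ of [Noe21], which is neither Lipschitz nor asymptotically linear.

The network has $L$ hidden layers of widths $n_1,\dots,n_L$, and fixed input and output dimensions $n_0,n_{L+1}$. With $\sigma$ acting coordinatewise, it is given by
$$Z^{(1)}(x)=b^{(1)}+W^{(1)}x,\qquad Z^{(l+1)}(x)=b^{(l+1)}+W^{(l+1)}\sigma\big(Z^{(l)}(x)\big).$$

**Assumption 2.** All weights and biases are independent centred Gaussians. The entries of $b^{(l)}$ have variance $C_b\ge0$, and those of $W^{(l)}$ have variance $C_W/n_{l-1}$, where $C_W>0$.

**Assumption 3.** The hidden widths depend on $n$, and $n_l/n\to\gamma_l\in(0,\infty)$.

Fix finitely many inputs $(x_\alpha)_{\alpha\in A}$, and let $Z_n$ be the matrix with rows $Z^{(L+1)}(x_\alpha)$. We say that *the network satisfies an LDP* if $Z_n/\sqrt n$ does so at speed $n$, with some lower semicontinuous rate function.

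Macci, Pacchiarotti and Torrisi [MPT24] proved an LDP for bounded continuous $\sigma$. Vogel [Vog25] stated it for almost everywhere continuous $\sigma$ that are linear up to $o(x)$ at $\pm\infty$, and pointed out that linear growth is critical. Macci, Pacchiarotti, Papagiannouli, Torrisi and Trevisan [MPPTT26] proved it for all Lipschitz $\sigma$, also in function space. The covariance process is treated in [ABH25], under a growth condition that excludes ReLU.

The proofs in [MPT24, Vog25, MPPTT26] pass from one layer to the next by Chaganty's theorem on mixtures [Cha97], see also [DZ92, Big04]. This requires the large deviations of a layer to depend continuously on the covariance produced by the previous one. These works leave open whether their regularity conditions are needed, or whether linear growth alone suffices.

### 1.2. Our contributions

Theorem 1 shows that linear growth does not suffice, even for continuous activations arbitrarily close to ReLU. The probability of a half-space decays at different exponential rates along two sequences of widths, so no choice of rate function gives an LDP. Theorem 2 is the matching positive result. Theorem 3 gives a second counterexample, which satisfies the hypotheses of [Vog25]. We know of no earlier example of a Gaussian network without an LDP.

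The mechanism is as follows. At an exponential cost, all neurons of the first layer but one are silent. For two inputs, the pre-activations of the second layer then lie on a line with a random slope. We build a fine comb into $\sigma$ such that, for $m$ different slopes, one coordinate hits a tooth whenever the other does. The probability of a large output is a sum over these slopes, whereas a variational formula sees only the best one. The resulting factor $m$ changes the exponential rate when $n\asymp\log m$, and is invisible when $n\gg\log m$. We use infinitely many combs at widely separated scales.

### 1.3. Results

**Theorem 1.** *Let $L=2$, $n_1=n_2=n$, $n_0=n_3=1$, $C_b=0$ and $C_W=1$, and take the inputs $1$ and $2$. For every $\varepsilon>0$ there is a locally Lipschitz $\sigma$ with*
$$|\sigma(x)-x_+|\le\varepsilon|x|\ \text{ for all }x,\qquad|\sigma'(x)|\le e^{\varepsilon x^2}\ \text{ for almost all }x,$$
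*for which the network satisfies no LDP.*

To state the positive result we recall the rate function of [MPT24]. Let $\mathrm M_+$ be the set of positive semidefinite $A\times A$ matrices, and let $q^\#$ be the square root of $q\in\mathrm M_+$. Matrices carry the Frobenius inner product and norm, and $\mathbf 1$ is the all-ones vector. For $N$ standard Gaussian in $\mathbb R^A$, put
$$F(q,\xi)=C_b\mathbf 1\mathbf 1^T+C_W\,\sigma(q^\#\xi)\sigma(q^\#\xi)^T,\qquad\Psi(\eta;q)=\log\mathbb E\,e^{\langle\eta,F(q,N)\rangle},$$
and $J(y|q)=\sup_\eta\{\langle\eta,y\rangle-\Psi(\eta;q)\}$. With $g_0=(C_b+C_W\langle x_\alpha,x_\beta\rangle/n_0)_{\alpha,\beta}$, define
$$I(z)=\inf\Big\{\sum_{l=1}^L\gamma_lJ(g_l|g_{l-1})+\frac{\|r\|^2}2\ :\ g_1,\dots,g_L\in\mathrm M_+,\ g_L^\#r=z\Big\}.$$
Let $\bar I$ be the lower semicontinuous envelope of $I$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $\sigma$ is continuous. The network satisfies an LDP with good rate function $\bar I$ in each of the following cases.*

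*(a) For some $\theta\in(0,1]$, the $\theta$-Hölder constant of $\sigma$ on $[-R,R]$ is at most $e^{o(R^2)}$ as $R\to\infty$.*

*(b) $\sigma$ is real analytic.*

*(c) $L=1$ or $|A|=1$.*

By Theorem 1, the $o(R^2)$ in (a) cannot be replaced by $\varepsilon R^2$, and the error $o(x)$ allowed in [Vog25] cannot be replaced by $\varepsilon|x|$. By (c), our example has the least possible depth and number of inputs.

**Theorem 3.** *Take the network of Theorem 1 with inputs $1$ and $-1$. There is a function $\sigma\colon\mathbb R\to[0,1]$, continuous except at $0$, for which the network satisfies no LDP.*

Hence [Vog25, Theorem 1] needs an additional hypothesis. Its Lemma 2.2 uses almost everywhere continuity to pass to the limit in $\sigma(q_n^\#N)$, which can fail when the limit of $q_n$ has a zero on the diagonal. This difficulty does not arise if $C_b>0$ or if $\sigma$ is continuous at $0$, so ReLU is unaffected.

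Both of our examples are non-monotone and have no biases. We do not decide whether the LDP can fail for monotone $\sigma$ or for $C_b>0$, nor whether $\bar I\ne I$ can occur in Theorem 2.

**Organization of the paper:**

- Section 2.1 collects the tools common to both examples.
- Sections 2.2–2.4 prove Theorem 1.
- Section 2.5 proves Theorem 2.
- Section 3 proves Theorem 3.

## 2. Proof

### 2.1. Combs and aligned layers

In both examples the output is
$$Z_n(x)=\frac1{\sqrt n}\sum_{k=1}^nV_k\,\sigma\Big(\frac1{\sqrt n}\sum_{i=1}^nW_{ki}\,\sigma(w_ix)\Big),$$
where $w_i,W_{ki},V_k$ are independent standard Gaussians. Let $D_n$ be a fixed linear functional of $Z_n/\sqrt n$. For $z<z'$, the closed half-space $\{D\ge z'\}$ lies in the open half-space $\{D>z\}$. Any LDP therefore implies
$$\limsup_n\tfrac1n\log\mathbb P(D_n\ge z')\le\liminf_n\tfrac1n\log\mathbb P(D_n\ge z).\tag{2.1}$$
We will violate (2.1). The first lemma allows us to build $\sigma$ one scale at a time.

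**Lemma 2.1.** *Suppose that $\limsup_n\frac1n\log\mathbb P(D_n\ge z)\le-\alpha$ for some activation $\sigma$. For every $j$ there are $t_j\ge j$ and $\delta_j>0$ such that*
$$\mathbb P(D_{t_j}\ge z)\le e^{-(\alpha-1/j)t_j}$$
*for every activation that agrees with $\sigma$ outside $(0,\delta_j]\cup\{|x|\ge1/\delta_j\}$.*

*Proof.* Choose $t_j$ such that the inequality is strict for $\sigma$. The network of width $t_j$ has finitely many pre-activations. The probability that one of them lies in $(0,\delta]\cup\{|x|\ge1/\delta\}$ tends to $0$ as $\delta\downarrow0$. Outside this event, the modification does not change the output. ∎

Let $\chi(t)=\min\{1,(2-4|t|)_+\}$. For $p\in(0,1/2]$ and $m\in\mathbb N$, define
$$\chi_{p,m}(t)=\sum_{k=1}^{2m}\chi\Big(\frac{t-k}p\Big),\qquad\Gamma=\{1,\dots,m\}+\Big[-\frac p8,\frac p8\Big].$$
The *comb* $\chi_{p,m}$ takes values in $[0,1]$ and is $4/p$-Lipschitz. It is positive exactly on $2m$ intervals of length $p$ inside $(0,3m)$. We have $|\Gamma|=mp/4$ and
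$$\chi_{p,m}=1\quad\text{on }\Gamma\text{ and on }\Gamma+\Gamma.\tag{2.2}$$

In each example, a first-layer neuron is described by a map $h=(h_1,h_2)\colon\mathbb R\to\mathbb R^2$. Put
$$q=\frac1n\sum_ih(w_i)h(w_i)^T,\qquad U_k=\frac1{\sqrt n}\sum_iW_{ki}h(w_i).$$
Write $\mathbb P_w,\mathbb E_w$ for conditioning on $(w_i)_i$. Under $\mathbb P_w$, the $U_k$ are independent copies of $U=(U^1,U^2)=q^\#\xi$, where $\xi$ is standard Gaussian in $\mathbb R^2$. If $q_{11}>0$, set
$$\tau=q_{12}/q_{11},\qquad\beta^2=q_{22}-\tau^2q_{11}.$$
Given $U^1$, the coordinate $U^2$ is Gaussian with mean $\tau U^1$ and variance $\beta^2$. Thus $\beta$ measures how far the first layer is from being aligned along the slope $\tau$.

**Lemma 2.2.** *Let $T\subset\mathbb R$ be bounded, $a,b>0$ and $\lambda\ge1$. Suppose that, for $h=h(w_1)$,*
$$\mathbb E\exp\big(\lambda h_1^2-b^{-2}(h_2-th_1)^2\big)\le3\qquad\text{for all }t\in T.\tag{2.3}$$
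*Then*
$$\limsup_n\tfrac1n\log\mathbb P(q_{11}\ge a,\ \tau\in T,\ \beta\le b)\le3-(\lambda-1)a.$$

*Proof.* Fix a finite $b$-net in $T$. On the event in question, some net point $t$ satisfies
$$\frac1n\sum_i\big(h_2(w_i)-th_1(w_i)\big)^2=\beta^2+(t-\tau)^2q_{11}\le b^2(1+q_{11}).$$
The exponents in (2.3), summed over $w_1,\dots,w_n$, then total at least $n((\lambda-1)a-1)$. Apply Markov's inequality and a union bound over the net, whose size does not depend on $n$. ∎

### 2.2. Construction of the activation

We may assume $\varepsilon\le1/5$. Fix $M=\max\{10^4,40/\varepsilon\}$. To a large integer $s$ we attach the parameters
$$K=Ms,\qquad R=\sqrt K,\qquad S=\tfrac12\sqrt{MK},\qquad\mu=1+3/S,$$
$$p=e^{-K/40},\qquad m=\lceil e^{9K}\rceil,\qquad\omega=6mS.$$
Note that $S\ge50R$. For $x>0$ let $\psi(x)=\chi_{p,m}(\omega\log(x/S))$, and let $\mathcal P=\{\psi>0\}$. Then
$$\mathcal P\subset[S,S+1],\qquad\mu\mathcal P\subset[S+3,S+5].$$
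Each of these two sets consists of $2m$ intervals of length at most $p/(3m)$, separated by gaps of length at least $1/(12m)$.

The *block* with parameter $s$ is the function given by $f(0)=0$ and, for $x>0$,
$$f(x)=-(1-|x-R|)_+,\qquad f(-x)=\varepsilon x\Big(\psi(x)-\psi\Big(\frac x{2\mu}\Big)\Big).$$
The notch at $R$ will produce the random slope, and the two combs on the negative axis will detect it.

Take integers $s_1<s_2<\dots$ with $R_{j+1}\ge10S_j$, where an index $j$ refers to the parameter $s_j$. Throughout, $s_1$ is large in terms of $\varepsilon$. The sequence is specified at the end of Section 2.4. Set
$$\sigma_j(x)=x_++\sum_{i\le j}f_i(x),\qquad j\in\mathbb N\cup\{\infty\}.$$

The blocks have disjoint supports that escape to infinity. Hence each $\sigma=\sigma_j$ is locally Lipschitz, and
$$(1-\varepsilon/4)x\le\sigma(x)\le x,\qquad|\sigma(-x)|\le\varepsilon x\qquad(x\ge0).\tag{2.4}$$
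On a notch, $|\sigma'|\le2\le e^{\varepsilon x^2}$. On the combs of a block,
$$|\sigma'(x)|\le\varepsilon(1+4\omega/p)\le e^{10K}\le e^{\varepsilon S^2}\le e^{\varepsilon x^2}.$$
Elsewhere $|\sigma'|\le1$. So both bounds in Theorem 1 hold.

Let $\tilde\sigma(x)=\sigma(2x)/2$, which also satisfies (2.4), and take $h=(\sigma,\tilde\sigma)$. We use the functional
$$D_n=\frac{Z_n(1)-Z_n(2)/2}{2\varepsilon\sqrt{Mn}}=\frac1n\sum_kV_kY(U_k),\qquad Y(U)=\frac{\sigma(U^1)-\tilde\sigma(U^2)}{2\varepsilon\sqrt M}.$$
For ReLU itself, $D_n$ vanishes identically. For $x>0$ the signs on the negative axis are as follows:

- $\sigma(-x)$ is positive on the sets $\mathcal P_i$, negative on the sets $2\mu_i\mathcal P_i$, and zero otherwise.
- $\tilde\sigma(-x)$ is positive on the sets $\mathcal P_i/2$, negative on the sets $\mu_i\mathcal P_i$, and zero otherwise.

All these sets are disjoint. Together with (2.4), this gives
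$$|h_1(w)|,\ |h_2(w)|\le|w|,\qquad|h_1(w)-h_2(w)|\le\varepsilon|w|.\tag{2.5}$$

### 2.3. The resonant widths

**Proposition 2.3.** *For the activation $\sigma_\infty$ and along $n=s_j$,*
$$\liminf\tfrac1n\log\mathbb P(D_n\ge1.001M)\ge-1.627M.$$

*Proof.* We drop the index $j$, so that $K=Mn$, and impose conditions on each layer in turn.

*First layer.* Require $w_2,\dots,w_n\in[-1,0]$. This has probability at least $3^{-n}$ and gives $h(w_i)=0$ for $i\ge2$. For $w_1\in[R,R+1]$ we have $h(w_1)=(2w_1-R-1,\,w_1)$, so
$$\beta=0,\qquad\tau=\frac{w_1}{2w_1-R-1}.$$
On this interval, $w_1\mapsto\log\tau$ is $1$-Lipschitz and its range contains $[0,1/R]$. Require
$$\omega\log(\tau/\mu)\in\Gamma.\tag{2.6}$$
The admissible values of $\log\tau$ form a subset of $[0,4/S]\subset[0,1/R]$ of measure $p/(24S)$. The admissible $w_1$ therefore have probability at least $p\,e^{-K/2-o(n)}$.

*Second layer.* Now $U_k^1$ has variance $M+o(1)$, and $U_k^2=\tau U_k^1$. For $k=1,\dots,4$, require that $u_k=-U^1_k$ is positive and
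$$\omega\log(u_k/S)\in\Gamma.\tag{2.7}$$
This confines $u_k$ to a subset of $[S,S+1]$ of measure at least $p/24$. Since $S^2/M=K/4$, each of these four independent events has probability at least $p\,e^{-K/8-o(n)}$.

By (2.2), (2.6) and (2.7), we have $\psi(u_k)=\psi(\tau u_k/\mu)=1$. Hence $\sigma(U_k^1)\ge\varepsilon S$ and $\tilde\sigma(U_k^2)\le-\varepsilon S$. It follows that $\sum_{k\le n}Y(U_k)^2\ge4S^2/M=K$.

*Output layer.* Given all this, $nD_n$ is a centred Gaussian of variance at least $K$. It exceeds $1.001K$ with probability at least $e^{-0.5011K-o(n)}$.

As $p^5=e^{-K/8}$, the product of the bounds is $3^{-n}e^{-1.6261K-o(n)}$. The claim follows because $M\ge10^4$. ∎

### 2.4. Widths far beyond resonance

**Proposition 2.4.** *For the activation $\sigma_j$ with any finite $j$,*
$$\limsup_n\tfrac1n\log\mathbb P(D_n\ge M)\le-1.629M.$$

Fix $j$. For $i\le j$, define
$$T_i=\Big[1+\frac1{2S_i},\ \frac54\Big],\qquad\mathcal A_i=\{q_{11}\ge M/3,\ \tau\in T_i,\ \beta\le1/m_i\},$$
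and let $\mathcal A=\bigcup_{i\le j}\mathcal A_i$. We first show that alignment is now too expensive.

**Lemma 2.5.** $\limsup_n\frac1n\log\mathbb P(\mathcal A)\le-2M$.

*Proof.* Since $3-7M/3\le-2M$, it suffices by Lemma 2.2 to verify (2.3) with $\lambda=8$, $b=1/m_i$ and $t\in T_i$. We split the expectation into three parts, each at most $1$.

On $\{w<0\}$ we have $|h_1|\le\varepsilon|w|$. This part is at most $\frac12(1-16\varepsilon^2)^{-1/2}\le1$.

Next consider the $4i$ intervals $[R_k-1,R_k]$, $[R_k,R_k+1]$ and their images under $w\mapsto w/2$, for $k\le i$. On each of them $h$ is affine, with slope $(0,1)$, $(2,1)$, $(1,0)$ or $(1,2)$. So $h_2-th_1$ has a slope of modulus at least $3/4$, while $0\le h_1\le R_i+1$. Bounding the density of $w$ by $1/\sqrt{2\pi}$, we see that this part is at most $4i\,e^{8(R_i+1)^2}/m_i$. This is at most $1$, since $i\le K_i$ and $m_i\ge e^{9R_i^2}$.

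For all other $w\ge0$, either $h_1=h_2$ or $w$ meets the notch of a later block. In the latter case $|h_1-h_2|\le1$ and $h_1\ge(R_{i+1}-1)/2\ge4S_i$. In both cases $|h_2-th_1|\ge h_1/(4S_i)$. As $m_i^2\ge128S_i^2$, the exponent is nonpositive. ∎

Next we bound the second layer. Put
$$\rho=\frac1{Mn}\sum_iw_i^2,\qquad E_i=\{-U^1\in\mathcal P_i,\ -U^2\in\mu_i\mathcal P_i\}.$$

**Lemma 2.6.** *We always have $Y(U)^2\le\rho|\xi|^2$. Outside $\bigcup_iE_i$ we have $Y(U)^2\le\frac9{16}\rho|\xi|^2$.*

*Proof.* Let $X=\sqrt{M\rho}\,|\xi|$ and $\Delta=\sigma(U^1)-\tilde\sigma(U^2)$. We must bound $|\Delta|$ by $2\varepsilon X$ and by $\frac32\varepsilon X$, respectively. By (2.5) and the Cauchy–Schwarz inequality,
$$|U^1|,\ |U^2|\le X,\qquad|U^1-U^2|\le\varepsilon X.$$

If both coordinates are nonnegative, (2.4) gives $|\Delta|\le\varepsilon X+\varepsilon X/2$. If exactly one is negative, then $|\Delta|\le|U^1|+|U^2|=|U^1-U^2|\le\varepsilon X$.

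If both are negative, then $|\Delta|\le2\varepsilon X$. Suppose that $|\Delta|>\frac32\varepsilon X$. Then $\sigma(U^1)$ and $\tilde\sigma(U^2)$ have opposite signs, and both coordinates exceed $X/2$ in modulus. In particular $U^1/U^2\in(1/2,2)$, so both belong to the same block $i$. The case $\sigma(U^1)<0<\tilde\sigma(U^2)$ would give $U^1/U^2\ge4$. The remaining case is $E_i$. ∎

**Lemma 2.7.** *Outside $\mathcal A$, if $\rho\in[1/2,2]$, then for all $i\le j$,*
$$\mathbb P_w(E_i)\le5\exp\Big(-\frac{K_i}{8\rho}-\frac{K_i}{20}\Big).$$

*Proof.* We drop the index $i$. If $q_{11}\le v$ with $1\le v\le S^2$, the density of $-U^1$ on $[S,\infty)$ is at most $e^{-S^2/(2v)}$. Since $|\mathcal P|\le p$,
$$\mathbb P_w(-U^1\in\mathcal P)\le p\,e^{-MK/(8v)}.$$
If $q_{11}<M/3$, take $v=M/3$. This suffices, because $\frac38\ge\frac1{8\rho}+\frac1{20}$.

Otherwise take $v=M\rho$, which is allowed by (2.5). As $p^2=e^{-K/20}$, it remains to show that, for $u\in\mathcal P$ and a standard Gaussian $\zeta$,
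$$\mathbb P(\tau u+\beta\zeta\in\mu\mathcal P)\le5p.$$

Suppose that $\beta>1/m$. The density of $\tau u+\beta\zeta$ is unimodal and at most $m$. On all but at most two intervals of $\mu\mathcal P$, it is bounded by its average over the adjacent gap on the side of the mode. These gaps are disjoint, so the probability is at most $\frac p{3m}(2m+12m)\le5p$.

Suppose that $\beta\le1/m$. Then $\tau\notin T$, so $\tau u\le S+2$ or $\tau u\ge S+6$. Thus $\tau u$ has distance at least $1$ from $\mu\mathcal P$, and Chebyshev's inequality gives the bound $m^{-2}\le p$. ∎

**Proof of Proposition 2.4.** Define
$$\Lambda=\begin{cases}1/\rho+0.3&\text{if }\rho\in[1/2,2],\\ 0.98/\rho&\text{otherwise.}\end{cases}$$
We claim that
$$\mathbb E_w\,e^{\Lambda Y(U)^2/2}\le50\quad\text{outside }\mathcal A.\tag{2.8}$$
Recall that $\mathbb E\,e^{c|\xi|^2/2}=1/(1-c)$ for $c<1$. For $\rho\notin[1/2,2]$, the claim follows from the first bound in Lemma 2.6.

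Let $\rho\in[1/2,2]$. Then $\frac9{16}\Lambda\rho\le0.9$, so the complement of $\bigcup_iE_i$ contributes at most $10$. On $E_i$ we have $|Y|\le(S_i+5)/\sqrt M\le\frac12\sqrt{K_i}+1$, and therefore
$$\frac{\Lambda Y^2}2\le\frac{K_i}{8\rho}+\frac{3K_i}{80}+3\sqrt{K_i}.$$
By Lemma 2.7, the events $E_i$ contribute at most $\sum_i5e^{-K_i/80+3\sqrt{K_i}}\le1$. This proves (2.8).

We also have, for all $\rho>0$,
$$\sqrt\Lambda+0.499\rho\ge1.63.\tag{2.9}$$
On $[1/2,2]$ this follows from the Cauchy–Schwarz and AM–GM inequalities, which give
$$\frac\rho2+\sqrt\Lambda\ge\frac\rho2+\frac{\rho^{-1/2}+0.3}{\sqrt{1.3}}\ge\frac32\,1.3^{-1/3}+\frac{0.3}{\sqrt{1.3}}>1.637.$$
For the other $\rho$, note that $\sqrt{0.98/\rho}+0.499\rho$ decreases on $(0,1/2]$ and increases on $[2,\infty)$. Its values at $1/2$ and $2$ are $1.6495$ and $1.698$.

Outside $\mathcal A$, the exponential Chebyshev inequality with parameter $\sqrt\Lambda$, together with (2.8) and (2.9), gives
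$$\mathbb P_w(D_n\ge M)\le50^ne^{-Mn\sqrt\Lambda}\le50^ne^{-1.63Mn}\,e^{0.499\sum_iw_i^2}.$$
The right-hand side has expectation $(50\sqrt{500})^ne^{-1.63Mn}\le e^{-1.629Mn}$. Lemma 2.5 bounds $\mathbb P(\mathcal A)$ and completes the proof. ∎

**Proof of Theorem 1.** Suppose that $s_1,\dots,s_j$ have been chosen. By Proposition 2.4, Lemma 2.1 applies to $\sigma_j$ with $z=M$ and $\alpha=1.629M$, and yields $t_j$ and $\delta_j$. Choose $s_{j+1}$ so large that $R_{j+1}\ge\max\{10S_j,\,1+1/\delta_j\}$.

Then $\sigma=\sigma_\infty$ agrees with $\sigma_j$ on $\{|x|<1/\delta_j\}$ for every $j$. Using the widths $t_j$ on the left and Proposition 2.3 on the right, we get
$$\liminf_n\tfrac1n\log\mathbb P(D_n\ge M)\le-1.629M<-1.627M\le\limsup_n\tfrac1n\log\mathbb P(D_n\ge1.001M).$$
This contradicts (2.1). ∎

### 2.5. Large deviations below the threshold

We return to the general model, with $\sigma$ continuous, and write $d=|A|$. By conditional Gaussianity [MPT24, Lemma 3.3], $Z_n$ has the law of $G_L^\#N^{(L+1)}$, where
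$$G_0=g_0,\qquad G_l=\frac1{n_l}\sum_{i\le n_l}F\big(G_{l-1},N^{(l)}_i\big).$$
Here the vectors $N_i^{(l)}\in\mathbb R^d$ and the $d\times n_{L+1}$ matrix $N^{(L+1)}$ are independent and standard Gaussian. Assumption 1 gives
$$\|F(q,\xi)\|\le C_1(1+\|q\|\,|\xi|^2).\tag{2.10}$$
Write $\bar F_k(q)$ for the mean of $k$ independent copies of $F(q,N)$. The next lemma uses the block argument from the subadditive proof of Cramér's theorem.

**Lemma 2.8.** *Let $J(y|q)<a$, and let $O$ be a neighbourhood of $y$. Then $q$ has a neighbourhood $O'$ in $\mathrm M_+$ with*
$$\liminf_k\tfrac1k\log\inf_{q'\in O'}\mathbb P(\bar F_k(q')\in O)\ge-a.$$

*Proof.* Let $O_0$ be an open ball about $y$ whose double lies in $O$. Cramér's lower bound [DZ09, Corollary 6.1.6] gives $\liminf_k\frac1k\log\mathbb P(\bar F_k(q)\in O_0)\ge-J(y|q)$. So $\mathbb P(\bar F_{k_0}(q)\in O_0)>e^{-ak_0}$ for some $k_0$. By continuity of $F$ and Fatou's lemma, this inequality persists on a bounded neighbourhood $O'$ of $q$.

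Split the $k$ summands into blocks of length $k_0$. Require that each block mean lies in $O_0$, and that $|N_i|\le1$ for the fewer than $k_0$ remaining indices. This has probability at least a constant times $e^{-ak}$. By convexity and (2.10), it implies $\bar F_k(q')\in O$ for large $k$. ∎

**Lemma 2.9.** *Let $(y_k,q_k)\to(y,q)$. Suppose that $q=0$, or that $\operatorname{Im}q_k\subset\operatorname{Im}q$ for all $k$. Then $J(y|q)\le\liminf_kJ(y_k|q_k)$.*

*Proof.* Let $\Psi(\eta;q)<\infty$ and $t\in(0,1)$. We claim that $\limsup_k\Psi(t\eta;q_k)\le t\Psi(\eta;q)$. For $q=0$ this follows from (2.10) and dominated convergence.

In the other case, $\mathcal N(0,q_k)$ eventually has a density $\varphi_k$ with respect to $\mathcal N(0,q)$, and $\int\varphi_k^{1/(1-t)}d\mathcal N(0,q)\to1$. Since $F(q,N)$ is a fixed function of $q^\#N$, Hölder's inequality gives the claim.

Hence $\liminf_kJ(y_k|q_k)\ge t(\langle\eta,y\rangle-\Psi(\eta;q))$. Let $t\uparrow1$ and take the supremum over $\eta$. ∎

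**Proof of Theorem 2.**

**(1) Lower bound.** Let $O$ be open, and take $g_1,\dots,g_L,r$ of finite cost with $g_L^\#r\in O$. Choose neighbourhoods of $g_L$ and $r$ whose product is mapped into $O$ by $(q,r')\mapsto q^\#r'$. Apply Lemma 2.8 successively for $l=L,\dots,1$. The Markov property and the Gaussian lower bound for $N^{(L+1)}/\sqrt n$ give
$$\liminf_n\tfrac1n\log\mathbb P(Z_n/\sqrt n\in O)\ge-\inf_OI=-\inf_O\bar I.$$

**(2) Truncation.** Let $\Omega_B$ be the event that $\sum_i|N_i^{(l)}|^2\le Bn_l$ for all $l\le L$ and $\|N^{(L+1)}\|^2\le Bn$. By chi-square tail bounds, $\limsup_n\frac1n\log\mathbb P(\Omega_B^c)\to-\infty$ as $B\to\infty$. On $\Omega_B$ we have $\|G_l\|\le B_l$, where $B_0=\|g_0\|$ and $B_l=C_1(1+BB_{l-1})$.

So $Z_n/\sqrt n$ is exponentially tight. Together with Step 1, this shows that $\bar I$ is good [DZ09, Lemma 1.2.18].

For the upper bound, let $\mathcal K$ be closed, and suppose that along a subsequence
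$$\mathbb P(Z_n/\sqrt n\in\mathcal K,\ \Omega_B)\ge e^{-an}.$$
It suffices to show that $\inf_{\mathcal K}\bar I\le a$.

**(3) Exponentially small cells.** Let $\mathcal V_0=\operatorname{Im}g_0$, and let $\mathcal V_l$ be the span of $\sqrt{C_b}\,\mathbf 1$ and $\sigma(\mathcal V_{l-1})$. Then $\operatorname{Im}G_l\subset\mathcal V_l$. Fix $\delta>0$. A cubic grid of mesh $e^{-\delta n}$ cuts the convex set
$$\{q\in\mathrm M_+:\ \|q\|\le B_l,\ \operatorname{Im}q\subset\mathcal V_l\}$$
into $O(e^{d^2\delta n})$ convex cells. Choose the cells $Q_1,\dots,Q_L$ most likely to contain $G_1,\dots,G_L$ on our event, and put $Q_0=\{g_0\}$.

For $l\le L$, let $\pi_l(q)$ be the probability of
$$\Big\{\frac1{n_l}\sum_{i\le n_l}F(q,N_i)\in Q_l,\quad\sum_{i\le n_l}|N_i|^2\le Bn_l\Big\}.\tag{2.11}$$
Let $\pi_{L+1}(q)$ be the probability that $N^{(L+1)}/\sqrt n$ lies in $\{r:q^\#r\in\mathcal K,\ \|r\|^2\le B\}$. By the Markov property, there are $q_l\in Q_l$ with
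$$-\sum_{l=1}^{L+1}\log\pi_l(q_{l-1})\le(a+Ld^2\delta)n+O(1).$$

We now use Csiszár's conditioning argument [Csi84]. Let $\nu_l$ be the law of $N_1$ given (2.11) with $q=q_{l-1}$. Let $H_l$ be its relative entropy with respect to the standard Gaussian. The conditioned joint law is exchangeable and has relative entropy $-\log\pi_l(q_{l-1})$. By superadditivity,
$$n_lH_l\le-\log\pi_l(q_{l-1}).$$
The measure $\nu_l$ has second moment at most $B$ and is supported in $\{|\xi|^2\le Bn_l\}$.

Put $\Phi_l(q)=\int F(q,\xi)\,\nu_l(d\xi)$. By exchangeability and convexity, $\Phi_l(q_{l-1})$ lies in the closure of $Q_l$. Combining this with the entropy inequality $\langle\eta,\Phi_l(q)\rangle\le H_l+\Psi(\eta;q)$, we obtain
$$\|\Phi_l(q_{l-1})-q_l\|\le de^{-\delta n},\qquad J(\Phi_l(q)|q)\le H_l\ \text{ for every }q.\tag{2.12}$$

Let $r$ have minimal norm in the set defining $\pi_{L+1}(q_L)$. Bounding the Gaussian density gives $\pi_{L+1}(q_L)\le e^{-n\|r\|^2/2+o(n)}$. Therefore
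$$\sum_l\gamma_lH_l+\frac{\|r\|^2}2\le a+Ld^2\delta+o(1).\tag{2.13}$$
Pass to a subsequence along which $q_l\to\bar q_l$ and $r\to\bar r$. Then $\bar z=\bar q_L^\#\bar r$ lies in $\mathcal K$. As $\delta$ is arbitrary, it remains to prove that $\bar I(\bar z)\le a+Ld^2\delta$.

**(4) Case (a).** The matrix square root is $\frac12$-Hölder. For $\|q\|,\|q'\|\le B_{l-1}$ and $\xi$ in the support of $\nu_l$, the function $\sigma$ is evaluated only at points of size $O(\sqrt n)$. Hypothesis (a) thus gives
$$\|\Phi_l(q)-\Phi_l(q')\|\le e^{o(n)}\|q-q'\|^{\theta/2}.$$
Define $g_l=\Phi_l(g_{l-1})$. Then $\|g_l\|\le B_l$, and by (2.12),
$$\|g_l-q_l\|\le e^{o(n)}\|g_{l-1}-q_{l-1}\|^{\theta/2}+de^{-\delta n}.$$
Since $q_0=g_0$, all these errors are exponentially small, and $g_L^\#r\to\bar z$. By (2.12), $I(g_L^\#r)$ is at most the left-hand side of (2.13). This gives the claim.

**(5) Cases (b) and (c).** By (2.13), it suffices to show that $J(\bar q_l|\bar q_{l-1})\le\liminf H_l$ for each $l$. This follows from (2.12) whenever Lemma 2.9 applies to $q_{l-1}\to\bar q_{l-1}$. It always applies if $l=1$ or $d=1$, which settles (c).

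For (b), we show by induction that $\operatorname{Im}\bar q_l=\mathcal V_l$, so that the lemma applies at every layer. If this holds for $l-1$, then $J(\bar q_l|\bar q_{l-1})<\infty$. Let $\bar q_lu=0$. Taking $\eta=-tuu^T$ with $t\to\infty$ shows that
$$C_b\langle u,\mathbf 1\rangle^2+C_W\langle u,\sigma(\bar q_{l-1}^\#N)\rangle^2=0$$
with positive probability. An analytic function on $\mathcal V_{l-1}$ that vanishes on a set of positive measure vanishes identically. Hence $u\perp\mathcal V_l$, which completes the induction. ∎

## 3. A bounded counterexample

In this section we prove Theorem 3. The surviving neuron now has size of order one, so the combs are placed at the scale $n^{-1/2}$. We use Section 2.1 with
$$h(w)=(\sigma(w),\sigma(-w)),\qquad D_n=\frac{Z_n(1)+Z_n(-1)}{\sqrt n}=\frac1n\sum_kV_k\big(\sigma(U_k^1)+\sigma(U_k^2)\big).$$

Let $\sigma_0=0$ on $[-1,1]$, and for $x\ge1$ let
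$$\sigma_0(x)=\frac{x-1}{x^3},\qquad\sigma_0(-x)=\frac{x-1}{x^2}.$$
Then $0\le\sigma_0\le1/4$. Call an activation *admissible* if it takes values in $[0,1]$ and agrees with $\sigma_0$ outside $(0,1/2)$.

Let $4c$ be the minimum of the $\mathcal N(0,v^2)$ density on $[1,3]$ over $v\in[2/27,1/8]$. Fix
$$p=\frac c{30},\qquad z=\sqrt{32\log(1/p)},\qquad\alpha=\frac{z^2}8-\log(7p^2).$$
Since $7p^2<cp/4$, we can also fix $z'>z$ with
$$\frac{z'^2}8-\log\frac{cp}4<\alpha.\tag{3.1}$$

**Lemma 3.1.** *For every $a\in(0,1)$ there is $b>0$ such that, for every admissible activation,*
$$\limsup_n\tfrac1n\log\mathbb P(q_{11}\ge a,\ q_{22}\ge a,\ \beta\le b)\le-\alpha.$$

*Proof.* Take $\lambda=1+(\alpha+3)/a$ and $b^2\le a/(2\lambda)$. All entries of $q$ lie in $[0,1]$. On the event in question, $\tau^2q_{11}=q_{22}-\beta^2\in[a/2,1]$, and so $\tau\in T=[\sqrt{a/2},\,1/\sqrt a]$. By Lemma 2.2, it suffices to check (2.3).

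For $|w|\le1$ we have $h_1h_2=0$, so the exponent is nonpositive. For $|w|>1$, the vector $h$ depends only on $\sigma_0$, and $h_2/h_1$ equals $w$ or $1/|w|$. This ratio has no atoms. The contribution of $\{|w|>1\}$ is therefore continuous in $t$ and decreases to $0$ as $b\downarrow0$. By Dini's theorem, it is at most $1$ on all of $T$ once $b$ is small. ∎

**Proof of Theorem 3.**

**(1) Construction.** We add combs inductively. Given integers $s_j$ and $m_j$, put
$$S_j=s_j^{-1/2},\qquad\Theta_j=[S_j,e^3S_j],\qquad\psi_j(x)=\chi_{p,m_j}\big(m_j\log(x/S_j)\big)\quad(x>0),$$
and $\psi_j=0$ on $(-\infty,0]$. Let $\mathcal P_j=\{\psi_j>0\}\subset\Theta_j$, let $\mathcal C_j=\bigcup_{i\le j}\mathcal P_i$, and let $\sigma_j=\sigma_0+\sum_{i\le j}\psi_i$. We will ensure that $e^3S_1<1/2$ and $e^3S_{j+1}<S_j$. Then every $\sigma_j$ is admissible, and $\sigma_\infty$ is continuous except at $0$.

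Suppose that $s_j$ and all earlier combs have been chosen. Take $a_j\in(0,1)$ with $\mathbb P(\mathcal N(0,a_j)\ge S_j)\le p^22^{-j}$, and let $b_j$ be given by Lemma 3.1. The set
$$\mathcal Q_j=\{q\in\mathrm M_+:\ q_{11},q_{22}\in[a_j,1],\ \beta\ge b_j\}$$
is compact and consists of invertible matrices.

As $m_j\to\infty$, the indicator of $\mathcal P_j$ converges weak-$*$ in $L^\infty$ to $p$ times the indicator of $[S_j,e^2S_j]$. The corresponding statement holds for product sets. Such convergence is uniform on relatively compact subsets of $L^1$. Two such subsets are the centred Gaussian densities of variance at most $1$ restricted to $\Theta_j$, and the $\mathcal N(0,q)$ densities with $q\in\mathcal Q_j$.

We can thus choose $m_j\ge20$ such that
$$\mathbb P(X\in\mathcal P_j)\le p\,\mathbb P(X\in\Theta_j)+p2^{-j}\tag{3.2}$$
for every centred Gaussian $X$ of variance at most $1$, and
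$$\begin{aligned}\mathbb P(U\in\mathcal C_j^2\setminus\mathcal C_{j-1}^2)\le{}&p^2\,\mathbb P(U^1\in\Theta_j)+p\,\mathbb P(U\in\Theta_j\times\mathcal C_{j-1})\\&+p\,\mathbb P(U\in\mathcal C_{j-1}\times\Theta_j)+p^22^{-j}\end{aligned}\tag{3.3}$$
for $U\sim\mathcal N(0,q)$ with $q\in\mathcal Q_j$. Since $\mathcal C_j\subset[S_j,\infty)$, inequality (3.3) also holds when $\min\{q_{11},q_{22}\}<a_j$.

**(2) Widths far beyond resonance.** Consider the activation $\sigma_j$. Outside the $j$ exceptional events of Lemma 3.1, inequality (3.3) holds under $\mathbb P_w$ for every index up to $j$. The intervals $\Theta_i$ are disjoint, so by (3.2) each coordinate of $U$ lies in $\mathcal C_j$ with probability at most $2p$. Summing (3.3) gives
$$\mathbb P_w(U\in\mathcal C_j^2)\le6p^2.$$

The sum $\sigma_j(U^1)+\sigma_j(U^2)$ lies in $[0,2]$, and it is at most $5/4$ unless $U\in\mathcal C_j^2$. The exponential Chebyshev inequality with parameter $z/4$ yields
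$$\mathbb P_w(D_n\ge z)\le e^{-nz^2/4}\big(6p^2e^{z^2/8}+e^{z^2/16}\big)^n=e^{-\alpha n}.$$
So Lemma 2.1 applies to $\sigma_j$ and provides $t_j$ and $\delta_j$. Choose $s_{j+1}$ with $e^3S_{j+1}<\min\{S_j,\delta_j\}$, which completes the induction. For $\sigma_\infty$ we obtain
$$\liminf_n\tfrac1n\log\mathbb P(D_n\ge z)\le-\alpha.\tag{3.4}$$

**(3) The resonant widths.** Consider $\sigma_\infty$ with $n=s_j$, and drop the index $j$. Require $|w_i|\in[1/2,1]$ for all $i\ge2$. This has probability at least $4^{-n}$ and silences these neurons. Require also $w_1\in[2,3]$ and $m\log w_1\in\Gamma$. The probability of this event is bounded below uniformly in $j$.

Under these conditions,
$$U_k^1=SvW_{k1},\qquad U_k^2=w_1U_k^1,\qquad v=\sigma_0(w_1)\in[2/27,1/8].$$
The set $\exp(\Gamma/m)\subset[1,3]$ has measure at least $p/4$. So with probability at least $(cp)^n$, it contains $vW_{k1}$ for every $k$. By (2.2), we then have $\sigma_\infty(U_k^1)=\sigma_\infty(U_k^2)=1$ for every $k$, and $D_n$ is conditionally $\mathcal N(0,4/n)$. By (3.1),
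$$\limsup_n\tfrac1n\log\mathbb P(D_n\ge z')\ge\log\frac{cp}4-\frac{z'^2}8>-\alpha.$$
Together with (3.4), this contradicts (2.1). ∎
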